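# Stable identifiability and metric dimension of determinantal projection processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A determinantal projection process of rank $k$ on $p$ points is parametrized by a $k$-dimensional subspace. The Hellinger distance between two such processes is at most the distance between their subspaces. We ask whether this bound can be reversed, modulo the symmetries that preserve the distribution. In general it cannot. We prove that for $C\le k\le p/C$ it can, with a constant independent of $k$ and $p$, as soon as one of the two subspaces lies outside a set of vanishing measure. We deduce the Hellinger entropy of the model and a risk bound for estimating the kernel. We also show that for $k\le p/2$ the metric dimension is at least of order $kp\log k$, whereas the order $kp$ had been conjectured.

## 1. Introduction

This work starts from two observations of Baraud (2013). First, the Hellinger distance between two determinantal densities is bounded by a distance between their parameters, with a constant that does not depend on the rank. Second, the set $\mathcal D_{p,k}$ of determinantal projection densities of rank $k$ on $p$ points is isometric to the set of *moduli* of the Plücker vectors of the $k$-dimensional subspaces of $\mathbb C^p$. Baraud conjectures that the metric dimension of this set is of order $kp$.

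How much of the geometry of the Grassmannian survives when the phases of the Plücker coordinates are erased? If two processes are close, must their subspaces be close, up to the obvious symmetries? If so, does the constant deteriorate as the number of points grows? These questions do not seem to have been asked. We show that, for most subspaces, only a universal constant is lost. As a consequence, the conjecture on the metric dimension is false.

Exact identifiability is well understood, since it amounts to recovering a matrix from its principal minors; see Loewy (1986) and Rising *et al* (2015). The quantitative results we know of are of a different kind.

- Brunel *et al* (2017) study the curvature of the likelihood at a fixed kernel. They show that it may be exponentially small in $p$.
- Urschel *et al* (2017) recover a real kernel from a number of observations governed by its smallest nonzero entry and by the cycles of its graph.
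- Baraud (2026) sharpens the upper bound on the Hellinger distance. He also proves a lower bound for translation-invariant processes on the torus, from which he estimates their squared kernel.

None of these gives a dimension-free lower bound in terms of the subspace.

Our proof borrows two ideas. One is the stability of phase retrieval in a random subspace (Candès *et al*, 2013; Eldar and Mendelson, 2014). That result concerns linear measurements, while ours are polynomials of degree $k$, so we use it for a single point of the process. The other is the passage from local to global properties by conditioning on one point at a time (Dinur and Kaufman, 2017; Kaufman and Oppenheim, 2020; Anari *et al*, 2019). The usual form of this argument loses a factor $1-1/j$ at rank $j$, hence a factor $k$ in all. We show that, modulo the symmetries, the losses are summable.

Section 2 contains the notation and the algebraic background. The main result and the steps leading to it are stated in Section 3. Section 4 gives the statistical consequences, and all proofs are in Section 5.

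## 2. The background

### 2.1. Notations and conventions

The field $\mathbb F$ is $\mathbb R$ or $\mathbb C$, and $\beta=\dim_{\mathbb R}\mathbb F$. In the real case, "unitary" means orthogonal and conjugation is the identity. We write $\|\cdot\|$ for the Euclidean norm of a vector and for the Hilbert–Schmidt norm of a matrix. The vector $|f|$ is the coordinatewise modulus of $f$, and $(e_x)$ is the canonical basis. The letters $C,c$ denote positive universal constants that may change from line to line.

Let $\mathbb G_{N,j}$ be the set of $j$-dimensional subspaces of $\mathbb F^N$, with its uniform probability. For $V\in\mathbb G_{N,j}$ with orthonormal basis $\phi_1,\dots,\phi_j$, let $K_V$ be the orthogonal projection onto $V$ and set
$$g_V=\phi_1\wedge\dots\wedge\phi_j .$$
This unit vector is defined up to a factor of modulus one. Its coordinates $g_V(\alpha)$ are the minors $\det(\phi_i(x))_{x\in\alpha,\,i\le j}$, for $|\alpha|=j$. The determinantal process with kernel $K_V$ has density $\Pi_V=|g_V|^2$. We set $\mathcal D_{p,k}=\{\Pi_U:\ U\in\mathbb G_{p,k}\}$.

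For $V,W\in\mathbb G_{N,j}$ we compare the two quantities
$$h(V,W)=h(\Pi_V,\Pi_W)=\tfrac1{\sqrt2}\big\||g_V|-|g_W|\big\|,\qquad d(V,W)=\|(I-K_W)K_V\|=\tfrac1{\sqrt2}\|K_V-K_W\|.$$
In terms of the principal angles, $d^2=\sum\sin^2\theta_i$ and $|\langle g_V,g_W\rangle|=\prod\cos\theta_i\le e^{-d^2/2}$. It follows that
$$h(V,W)\le d(V,W),\qquad\text{and}\qquad d(V,W)\le2\|g_V-g_W\|\ \text{ if }\ \|g_V-g_W\|\le1.\tag{2.1}$$

Let $\Gamma$ be the group generated by the diagonal unitary matrices and by conjugation. Since $\Pi_{\sigma W}=\Pi_W$ for $\sigma\in\Gamma$, the relevant distance between parameters is
$$d_*(V,W)=\min_{\sigma\in\Gamma}d(V,\sigma W).$$

### 2.2. Conditioning

Let $\omega\in\bigwedge^j\mathbb F^N$ and $|T|=j-i$. We denote by $\omega^T\in\bigwedge^i\mathbb F^{T^c}$ the interior product of $\omega$ with the $e_x$, $x\in T$. Its coordinates are $\omega^T(\alpha)=\pm\omega(T\cup\alpha)$, so that
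$$\sum_{|T|=j-i}\|\omega^T\|^2=\binom ji\|\omega\|^2.\tag{2.2}$$

Let $V_T$ be the space of those $f\in V$ that vanish on $T$. We regard it as a subspace of $\mathbb F^{T^c}$ or of $\mathbb F^N$, as convenient. If $g_V^T\ne0$, then $\dim V_T=i$ and $g_V^T$ is a multiple of $g_{V_T}$. In that case $\Pi_{V_T}$ is the law of the remaining points, given that the process contains $T$.

For $T=\{a\}$ and $K=K_V$,
$$\|g_V^a\|^2=K_{aa},\qquad K_{V_a}=K-f_af_a^*,\qquad\text{where } f_a=Ke_a/\sqrt{K_{aa}}.$$
For $|T|=j-1$ the vector $g_V^T$ belongs to $V$, and the Cauchy–Binet formula gives
$$\sum_{|T|=j-1}g_V^T(g_V^T)^*=K_V.\tag{2.3}$$

The unitary maps that fix the $e_x$, $x\in T$, act transitively on the $i$-dimensional subspaces of $\mathbb F^{T^c}$. This gives the following fact.

**(I)** If $V$ is uniform and $T$ is fixed, then $V_T$ is uniform. Moreover, $V_T$ is independent of every function of $V$ that is invariant under these maps.

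### 2.3. Tangent vectors

Let $K=K_V$. A matrix $A$ is *tangent* at $V$ if $A=(I-K)AK$. We then set
$$H_A=\sum_{i=1}^j\phi_1\wedge\dots\wedge A\phi_i\wedge\dots\wedge\phi_j .$$
The map $A\mapsto H_A$ is a linear isometry whose range is orthogonal to $g_V$. Define
$$\mathcal T_V=\{zg_V+H_A:\ z\in\mathbb F,\ A\text{ tangent}\},\qquad \mathcal L_V=\{zg_V+H_{(I-K)DK}:\ z\in\mathbb F,\ D\text{ diagonal}\}.$$
Equivalently, $\mathcal L_V$ consists of the vectors $\alpha\mapsto g_V(\alpha)\sum_{x\in\alpha}D_{xx}$. These are the directions obtained by rescaling the coordinates. Since $\langle H_{(I-K)DK},H_A\rangle=\operatorname{Tr}(D^*A)$, the vector $H_A$ is orthogonal to $\mathcal L_V$ if and only if the diagonal of $A$ vanishes.

Finally, when all the $K_{xx}$ are positive, we set
$$q(V)=\sup_{f\in V,\ \|f\|=1}\ \sum_x\frac{|f(x)|^4}{K_{xx}}\le1,\qquad t_{xa}=\frac{|K_{xa}|^2}{K_{xx}K_{aa}}.$$
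Taking $f=f_x$ shows that
$$\sum_aK_{aa}t_{xa}^2\le q(V)\quad\text{for all }x.\tag{2.4}$$

## 3. Hellinger distance and the Grassmannian

### 3.1. The main result

By (2.1), $h\le\min(1,d_*)$. No converse holds for all subspaces. For small $t>0$, let $U_\pm\subset\mathbb F^4$ be spanned by $(1,0,1,t)$ and $(0,1,\pm t,1)$. The moduli of their minors differ by $O(t^2)$, so $h(U_+,U_-)=O(t^2)$. On the other hand, the real part of $g(13)g(24)\overline{g(14)g(23)}$ is invariant under $\Gamma$ and has opposite signs for $U_+$ and $U_-$. Its four factors have moduli at least $ct$, so $d_*(U_+,U_-)\ge ct$.

Such behaviour is exceptional.

**Theorem 1.** *There is a universal constant $C_*$ with the following property. Let $C_*\le k\le p/C_*$, and let $\mathcal U_{p,k}$ be the set of those $U\in\mathbb G_{p,k}$ for which*
$$\min\{1,d_*(U,W)\}\le C_*\,h(\Pi_U,\Pi_W)\qquad\text{for all }W\in\mathbb G_{p,k}.\tag{3.1}$$
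*Then $\mathcal U_{p,k}$ has uniform probability at least $1-e^{-\sqrt p/C_*}$.*

Nothing is assumed about $W$, which may depend on $U$ and be arbitrarily degenerate. The distance $d_*$ is not normalized. Since $\|K_U\|=\sqrt k$, a relative change of order $1/\sqrt k$ in the kernel (modulo $\Gamma$) already moves the density by a constant.

For $\mathbb F=\mathbb R$, the map $g\mapsto|g|$ is an isometry as long as no coordinate changes sign. This remark does not explain (3.1), because the smallest coordinate of $g_U$ is at most $\binom pk^{-1/2}$ in modulus.

Passing to orthogonal complements preserves $h$ and $d_*$, so the theorem also holds with $p-k$ in place of $k$. We do not establish (3.1) for the other values of $k$.

### 3.2. The intermediate results

The first result collects the properties of a random subspace that we use.

**Proposition 1.** *There is a universal constant $C_0$ such that the following holds for $C_0\le j\le N/C_0$. With probability at least $1-e^{-\sqrt N/C_0}$, a uniform $V\in\mathbb G_{N,j}$ is **regular**, meaning that no coordinate of $g_V$ vanishes and that:*

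**(R1)** *for all $f,f'\in V$, $\ \min_{|z|=1}\|f-zf'\|\le C_0\big\||f|-|f'|\big\|$;*

**(R2)** *for every diagonal matrix $D$ and every orthogonal projection $K$ onto a subspace of $V$,*
$$\min_{z\in\mathbb F}\|(D-zI)K\|\le C_0\|(I-K)DK\|;$$

**(R3)** $q(V)\le C_0\big(1/j+j/N+1/\sqrt N\big)$;

**(R4)** *for all $H\in\mathcal T_V$,*
$$\operatorname{dist}^2(H,\mathcal L_V)\le\frac{C_0}j\Big[\sum_{|T|=j-1}\operatorname{dist}^2(H^T,\mathbb Fg_V^T)+\|H\|^2\Big].$$

The main point is (R4). It says that a perturbation of $V$ which is not a rescaling of the coordinates changes the conditional wave function $g_V^T$ of the *last* point, with no loss depending on $j$. Together with (R1), it gives the theorem for nearby subspaces.

**Proposition 2.** *There are universal constants $r_0\in(0,1/2]$, $m_0$ and $C_1$ such that the following holds. If $V\in\mathbb G_{N,j}$ is regular, $j\ge m_0$ and $d_*(V,W)\le r_0$, then $d_*(V,W)\le C_1h(V,W)$.*

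For distant subspaces we reveal the points of the process one by one. The next result says that the conditioned subspaces rarely jump over the range covered by Proposition 2.

**Proposition 3.** *There is a universal constant $\eta\in(0,r_0)$ such that the following holds. Let $V$ be regular with $q(V)\le\eta$, and let $d_*(V,W)>r_0$. Then*
$$\sum\big\{(K_V)_{aa}:\ g_W^a\ne0,\ d_*(V_a,W_a)\le\eta\big\}\le8q(V).$$

If they never enter that range, we stop at a bounded rank, where compactness is available.

**Proposition 4.** *For every $m\ge2$ there are $\gamma>0$ and $N_0$ such that the following holds for $N\ge N_0$. With probability at least $1-e^{-\gamma N}$, a uniform $V\in\mathbb G_{N,m}$ satisfies $h(V,W)>\gamma$ for all $W$ with $d_*(V,W)>r_0$.*

## 4. Statistical consequences

### 4.1. Entropy and metric dimension

Let $\mathcal N(\varepsilon)$ be the smallest number of Hellinger balls of radius $\varepsilon$ that cover $\mathcal D_{p,k}$. Following Birgé (2006), a set has metric dimension at most $\Delta$ if, for every $\varepsilon>0$, it has an $\varepsilon$-net with at most $e^{\Delta x^2}$ points in each ball of radius $x\varepsilon$, $x\ge2$.

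**Theorem 2.** *Let $\varepsilon_1=1/(4C_*)$.*

*(i) If $C_*\le k\le p/C_*$ and $0<\varepsilon\le\varepsilon_1$, then*
$$\big(\beta k(p-k)-p\big)\log\frac{\sqrt k}\varepsilon-Ckp\ \le\ \log\mathcal N(\varepsilon)\ \le\ \beta k(p-k)\log\frac{\sqrt k}\varepsilon+Ckp .$$

*(ii) Whenever $\kappa=\min(k,p-k)\ge C$,*
$$c\,\kappa p\log\kappa\le\log\mathcal N(\varepsilon_1)\le C\kappa p\log\kappa,$$
*and the metric dimension of $(\mathcal D_{p,k},h)$ is at least $c\,\kappa p\log\kappa$.*

By (i), the model has the same entropy as the Grassmannian to first order as $k\to\infty$. Part (ii), with $\mathbb F=\mathbb C$, disproves the conjecture of Baraud (2013, Section 4.1). The extra logarithm appears at a fixed scale. It therefore does not contradict his other suggestion, that the factor $\log n$ in his risk bound may be removable.

### 4.2. Estimation of the kernel

Suppose that we observe $n\ge2$ independent copies of a point process on $\{1,\dots,p\}$ with an arbitrary density $\Pi$.

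**Corollary 1.** *Let $C_*\le k\le p/C_*$. There is an estimator $\widehat U\in\mathbb G_{p,k}$ such that, for all $\Pi$ and all $U\in\mathcal U_{p,k}$,*
$$\mathbb E\big[\min\{1,d_*^2(U,\widehat U)\}\big]\le C\Big[h^2(\Pi,\Pi_U)+\frac{kp\log n}n\Big].$$

A typical kernel is thus recovered, modulo $\Gamma$, from a number of observations that exceeds the number of parameters by only a logarithmic factor.

For comparison, the guarantee of Urschel *et al* (2017) for a real kernel without zero entries requires at least of order $a^{-6}$ observations, where $a$ is the smallest modulus of an entry. For a projection of rank $k$ we have $a^2\le k/p^2$, so this number is at least $p^6/k^3$. Their estimator runs in polynomial time, which we do not claim for ours.

## 5. Proofs

### 5.1. Proof of Proposition 1

Realize $V$ as the range of an $N\times j$ standard Gaussian matrix $G$ with rows $y_x^*$. Almost surely no minor of $G$ vanishes. For $N\ge Cj$, the singular values of $G$ lie in $[\sqrt N/2,2\sqrt N]$ with probability at least $1-2e^{-cN}$. For this fact, Gaussian concentration and the Vapnik–Chervonenkis inequality, see Vershynin (2018). The proofs of (R1)–(R3) only require $N\ge Cj$.

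**Proof of (R1).** Let $M$ be Hermitian of rank at most 2. Then $y_x^*My_x$ is a combination of two independent chi-square variables, so $\mathbb P(|y_x^*My_x|\ge c\|M\|)\ge7/8$ for some universal $c$.

The sets $\{y:|y^*My|\ge c\|M\|\}$ are described by one polynomial inequality of bounded degree in $O(j)$ real parameters. Their VC dimension is therefore $O(j)$ (Goldberg and Jerrum, 1995). Hence, with probability at least $1-e^{-cN}$,
$$\#\{x:\ |y_x^*My_x|\ge c\|M\|\}\ge3N/4\quad\text{for all such }M.\tag{5.1}$$

Let $f=Gu$, $f'=Gu'$, $M=uu^*-u'u'^*$ and $s=\|u\|^2+\|u'\|^2$. Then
$$\|M\|^2\ge\tfrac12\big(s^2-4|\langle u,u'\rangle|^2\big)\ge\tfrac s2\min_{|z|=1}\|u-zu'\|^2 .$$
By Cauchy–Schwarz and (5.1),
$$\big\||f|-|f'|\big\|\,(\|f\|+\|f'\|)\ge\sum_x|y_x^*My_x|\ge cN\|M\| .$$
These two inequalities and the bounds on the singular values give (R1).

**Proof of (R2).** Applying (5.1) with $M=uu^*$ shows that $\|1_{B^c}f'\|\ge c\|f'\|$ whenever $f'\in V$ and $|B|\le N/2$. For such $B$ and all $f,f'\in V$, we have $\|1_Bf-f'\|\ge\|1_{B^c}f'\|\ge c\|f'\|$. Hence $\|1_Bf\|\le C\operatorname{dist}(1_Bf,V)$.

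Summing the squares over an orthonormal basis of the range of $K$, we get
$$\sum_{x\in B}K_{xx}\le C\|(I-K)1_BK\|^2=C\sum_{x\in B,\ y\notin B}|K_{xy}|^2 .$$
For any $B$, this applies to $B$ or to $B^c$. The reversible Markov chain with transitions $|K_{xy}|^2/K_{xx}$ therefore has conductance at least $c$. By Cheeger's inequality (Lawler and Sokal, 1988), its spectral gap is at least $c^2/2$. This is (R2), because
$$\|(I-K)DK\|^2=\tfrac12\sum_{x,y}|K_{xy}|^2|D_{xx}-D_{yy}|^2,\qquad\|(D-zI)K\|^2=\sum_xK_{xx}|D_{xx}-z|^2 .$$

**Proof of (R3).** Set $F(u)^2=\sum_x|y_x^*u|^4/\|y_x\|^2$. The bounds on the singular values give $K_{xx}\ge\|y_x\|^2/(4N)$, and hence
$$q(V)\le\frac{64}N\sup_{\|u\|=1}F(u)^2.$$
For a fixed unit vector $u$, the function $F(u)$ is 3-Lipschitz in $G$ and $\mathbb EF(u)^2\le3N/j$. Moreover $F^{1/2}$ is a seminorm in $u$. Its supremum over the sphere is thus at most twice its maximum over a $1/2$-net, which we may take of cardinality at most $25^j$. Gaussian concentration and a union bound give
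$$\sup_{\|u\|=1}F(u)^2\le C\big(N/j+j+\sqrt N\big)$$
with probability at least $1-e^{-\sqrt N}$. This proves (R3).

The proof of (R4) relies on a one-step estimate.

**Lemma 1.** *Let $V$ have dimension $i\ge2$. Assume that no coordinate of $g_V$ vanishes and that (R2) holds with constant $L$. For $H\in\mathcal T_V$ we have $H^a\in\mathcal T_{V_a}$ for all $a$, and*
$$\sum_a\operatorname{dist}^2(H^a,\mathbb Fg_{V_a})\ge(i-1)\operatorname{dist}^2(H,\mathbb Fg_V),\tag{5.2}$$
$$\sum_a\operatorname{dist}^2(H^a,\mathcal L_{V_a})\ge\big(i-16L^2q(V)\big)\operatorname{dist}^2(H,\mathcal L_V).\tag{5.3}$$

*Proof.* Fix $a$ and write $K=K_V$, $K'=K_{V_a}$. Choose $\phi_1=f_a$, so that $\phi_2,\dots,\phi_i$ span $V_a$. Let $A$ be tangent at $V$ and set $\psi_l=\phi_l+sA\phi_l$. Differentiating at $s=0$ the identity
$$(\psi_1\wedge\dots\wedge\psi_i)^a=\psi_1(a)\bigwedge_{l\ge2}\Big(\psi_l-\frac{\psi_l(a)}{\psi_1(a)}\psi_1\Big)$$
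gives
$$H_A^a=\frac{A_{aa}}{\sqrt{K_{aa}}}\,g_{V_a}+\sqrt{K_{aa}}\,H_{A'},\qquad A'=\Big(I-\frac{Ke_ae_a^*}{K_{aa}}\Big)AK'.\tag{5.4}$$
The matrix $A'$ is tangent at $V_a$, which proves the first claim.

For (5.2) we may take $H=H_A$. By (2.2) and (5.4), the left-hand side equals $i\|A\|^2-\sum_a|A_{aa}|^2/K_{aa}$. We conclude by using $|A_{aa}|^2\le K_{aa}\|A^*e_a\|^2$.

We turn to (5.3). The interior product maps $\mathcal L_V$ into $\mathcal L_{V_a}$, so we may take $H=H_A$ orthogonal to $\mathcal L_V$. The diagonal of $A$ then vanishes. By (5.4), $H^a=\sqrt{K_{aa}}H_{A'}$, and for $x\ne a$,
$$A'_{xx}=-\frac{A_{xa}K_{ax}+K_{xa}A_{ax}}{K_{aa}},\qquad K'_{xx}=K_{xx}(1-t_{xa})>0.$$

Since $\operatorname{Tr}A'=0$, for every diagonal $D$ and every $z$ we have
$$|\operatorname{Tr}(D^*A')|=|\operatorname{Tr}((D-zI)^*A')|\le\|(D-zI)K'\|\Big(\sum_{x\ne a}\frac{|A'_{xx}|^2}{K'_{xx}}\Big)^{1/2}.$$
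By (R2), the projection of $H_{A'}$ onto $\mathcal L_{V_a}$ has squared norm at most $L^2\sum_{x\ne a}|A'_{xx}|^2/K'_{xx}$. Consequently,
$$i\|A\|^2-\sum_a\operatorname{dist}^2(H^a,\mathcal L_{V_a})\le4L^2\sum_x\sum_{a\ne x}|A_{xa}|^2\frac{t_{xa}}{1-t_{xa}} .\tag{5.5}$$

Fix $x$ and let $f=A^*e_x$, so that $|f(a)|=|A_{xa}|$. This vector lies in $V$ and vanishes at $x$. Hence $f\in V_x$ and $|f(a)|^2\le\|f\|^2K_{aa}(1-t_{xa})$. We split the inner sum of (5.5) in two.

- The terms with $t_{xa}>1/2$ contribute at most $2\|f\|^2\sum_aK_{aa}t_{xa}^2\le2q(V)\|f\|^2$, by (2.4).
- The other terms contribute at most $2\sum_a|f(a)|^2t_{xa}\le2q(V)\|f\|^2$, by Cauchy–Schwarz and (2.4).

Since $\sum_x\|A^*e_x\|^2=\|A\|^2$, the right-hand side of (5.5) is at most $16L^2q(V)\|A\|^2$. ∎

**Proof of (R4).** For $H\in\mathcal T_V$ and $1\le i\le j$, set
$$X_i=\binom ji^{-1}\sum_{|T|=j-i}\operatorname{dist}^2(H^T,\mathbb Fg_{V_T}),\qquad Y_i=\binom ji^{-1}\sum_{|T|=j-i}\operatorname{dist}^2(H^T,\mathcal L_{V_T}).$$
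Let $L$ be the constant obtained for (R2), and let $j_0=\lceil32L^2\rceil$. We may assume $j\ge j_0$.

Set $q_i=\min\{1,C(1/i+i/N+1/\sqrt N)\}$, and call a set $T$ of size $j-i$ *bad* if $q(V_T)>q_i$. The ambient dimension of $V_T$ is at least $N/2$. By (I) and the proof of (R3), for a suitable $C$ each $T$ is bad with probability at most $Ce^{-c\sqrt N}$.

Let $\Lambda_T$ be the squared Hilbert–Schmidt norm of the map $H\mapsto H^T$ on $\mathcal T_V$, and put
$$b_i=\binom ji^{-1}\sum_{|T|=j-i,\ T\text{ bad}}\Lambda_T .$$
The quantity $\Lambda_T$ is invariant in the sense of (I), hence independent of $V_T$. By (2.2), $\sum_{|T|=j-i}\Lambda_T=\binom ji\dim\mathcal T_V\le\binom jiN^2$. Therefore $\mathbb Eb_i\le CN^2e^{-c\sqrt N}$. By Markov's inequality, $\sum_ib_i\le1/j$ with probability at least $1-CN^4e^{-c\sqrt N}$.

Work on this event and on the event where (R2) holds. Apply Lemma 1 to each $V_T$ and sum over $T$. Each set of size $j-i+1$ is counted $j-i+1$ times, and $(j-i+1)\binom j{i-1}=i\binom ji$. We obtain
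$$X_{i-1}\ge\Big(1-\frac1i\Big)X_i\quad(i\ge2),\qquad Y_{i-1}\ge\Big(1-\frac{16L^2q_i}i\Big)Y_i-b_i\|H\|^2\quad(i>j_0).$$
The factors in the second inequality are at least $1/2$, and $\sum_{i\le j}q_i/i\le C$. Their product is therefore at least $c$, and
$$j_0X_1\ge X_{j_0}\ge Y_{j_0}\ge cY_j-\|H\|^2/j .$$
This is (R4). The proposition follows by taking $C_0$ large enough. ∎

### 5.2. Proof of Proposition 2

Replacing $W$ by $\sigma W$, we may assume that $r:=d_*(V,W)=d(V,W)$. Write $K=K_V$, $g=g_V$ and $h=h(V,W)\le r$.

Since $r\le1/2$, we have $W=\{f+Af:\ f\in V\}$ for a tangent matrix $A$. Its singular values are the $\tan\theta_i$, so $\|A\|\le2r$. Expand $\bigwedge_i(\phi_i+A\phi_i)$ according to the number of factors in $V^\perp$. The resulting components are orthogonal, the first two are $g$ and $H_A$, and the total squared norm is $\det(I+A^*A)\le e^{\|A\|^2}$. For a suitable choice of $g_W$, it follows that
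$$\|g_W-g-H_A\|\le Cr^2.\tag{5.6}$$

*Step 1: $H_A$ is close to $\mathcal L_V$.* For $|T|=j-1$, apply (R1) to $g^T$ and $Kg_W^T$. This gives
$$\operatorname{dist}(g_W^T,\mathbb Fg^T)\le C_0\big\||g^T|-|g_W^T|\big\|+(C_0+1)\|(I-K)g_W^T\| .$$
We have $\sum_T\||g^T|-|g_W^T|\|^2=2jh^2$ and, by (2.3), $\sum_T\|(I-K)g_W^T\|^2=r^2$. Together with (5.6) and (2.2), these identities yield
$$\frac1j\sum_{|T|=j-1}\operatorname{dist}^2(H_A^T,\mathbb Fg^T)\le C\xi^2,\qquad\text{where }\ \xi=h+\frac r{\sqrt j}+r^2\le3r .$$
By (R4), $\operatorname{dist}(H_A,\mathcal L_V)\le C\xi$.

*Step 2: $W$ is close to a rescaling of $V$.* The projection of $H_A$ onto $\mathcal L_V$ is $H_B$, where $B=(I-K)DK$ for some diagonal $D$. Thus $\|A-B\|\le C\xi$ and $\|B\|\le2r$. Subtracting a multiple of $I$ from $D$ does not change $B$. By (R2), we may therefore assume that $\|DK\|\le Cr$, which is at most $1/2$ if $r_0$ is small.

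The space $W'=(I+D)V$ is the graph over $V$ of $B'=B(I+KDK)^{-1}$, and $\|B'-B\|\le Cr^2$. Hence
$$d(W,W')\le\|A-B'\|\le C\xi .$$

*Step 3: the rescaling may be taken unitary.* Let $D_0$ be a diagonal unitary matrix such that $D_0^*(I+D)$ has nonnegative entries. We may choose
$$g_{D_0V}(\alpha)=g(\alpha)\prod_{x\in\alpha}(D_0)_{xx},\qquad g_{W'}(\alpha)=\lambda\,g(\alpha)\prod_{x\in\alpha}(1+D_{xx})\quad\text{with }\lambda>0.$$
Wherever both are nonzero, these two numbers have the same argument. Consequently,
$$\|g_{D_0V}-g_{W'}\|=\sqrt2\,h(V,W')\le\sqrt2\big(h+d(W,W')\big)\le C\xi .$$
For small $r_0$ this is at most 1, and (2.1) gives $d(D_0V,W')\le C\xi$. By the definition of $d_*$,
$$r\le d(D_0V,W)\le C\big(h+r/\sqrt j+r^2\big).$$
If $m_0$ is large and $r_0$ is small, the last two terms contribute at most $r/2$, which proves the result. ∎

### 5.3. Proof of Proposition 3

Write $K=K_V$ and $q=q(V)$, and suppose that the sum exceeds $8q$. After conjugating $W$ if necessary, the sites $a$ for which $d(D_aV_a,W_a)\le\eta$ for some diagonal unitary $D_a$ satisfy $\sum K_{aa}>4q$.

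By (2.4), for each $a$ the sites $b$ with $t_{ab}>1/2$ satisfy $\sum K_{bb}\le4q$. We can therefore find two of the above sites, $a$ and $b$, with $t_{ab}\le1/2$. Replacing $W$ by $D_a^*W$, we may assume that
$$d(V_a,W_a)\le\eta,\qquad d(DV_b,W_b)\le\eta\tag{5.7}$$
for some diagonal unitary $D$. We show that $D$ is nearly a scalar.

Set $R=(I-K)DK$, so that $\|R\|=d(DV,V)$. By (5.7), both $d^2(V,W)$ and $d^2(DV,W)$ are at most $1+\eta^2$. Hence $\|R\|\le3$. Let $z$ be the minimizer in (R2). It is a weighted mean of the $D_{xx}$, so $|z|\le1$, and $\|(D-zI)K\|\le3C_0$. For a unit vector $f\in V$, Cauchy–Schwarz gives
$$\|Rf\|^2\le\|(D-zI)f\|^2\le\Big(\sum_x|D_{xx}-z|^4K_{xx}\Big)^{1/2}\sqrt q\le C\sqrt q .\tag{5.8}$$

Next, $R$ is within $2\eta$ of a matrix of rank at most 2. To see this, note the following three facts.

- The matrices $R$ and $(I-K)DK_{V_b}$ differ by a matrix of rank at most one.
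- By (5.7), $\|DK_{V_b}-K_WDK_{V_b}\|\le\eta$.
- The matrix $K_W-K_{W_a}$ has rank one, and $\|(I-K)K_{W_a}\|\le\eta$ by (5.7).

The squares of the singular values of $R$, apart from the two largest, thus sum to at most $4\eta^2$. The two largest are controlled by (5.8). Using (R2) again, we get
$$\xi:=\|(D-zI)K\|\le C_0\|R\|\le C(\eta+q^{1/4})\le C\eta^{1/4}.$$

For small $\eta$ we have $\xi\le1/2$, which forces $|z|\ge1/2$. Then (5.7) gives $\|(I-K_W)K_{V_b}\|\le2(\eta+\xi)$. Finally, as Hermitian forms,
$$K_{V_a}+K_{V_b}=2K-f_af_a^*-f_bf_b^*\succeq(1-\sqrt{t_{ab}})K\succeq K/4 .$$
Hence $d^2(V,W)\le4\eta^2+16(\eta+\xi)^2$. For small $\eta$ this is less than $r_0^2$, a contradiction. ∎

### 5.4. Proof of Proposition 4

Let $V$ be the range of an $N\times m$ matrix $G$. Let $w(G)$ be the quadratic Wasserstein distance between the empirical law of its rows and the standard Gaussian law on $\mathbb F^m$. The function $w$ is $N^{-1/2}$-Lipschitz, and for Gaussian $G$ its expectation tends to 0 as $N\to\infty$. By Gaussian concentration, it suffices to prove the following deterministic claim:

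*If $w(G_n)\to0$ and $h(V_n,W_n)\to0$, then $d_*(V_n,W_n)\to0$.*

It is enough to prove this along a subsequence. Since $G_n^*G_n/N_n\to I$, we may assume that the columns of $G_n/\sqrt{N_n}$ are orthonormal. Choose $G_n'$ so that the columns of $G_n'/\sqrt{N_n}$ are an orthonormal basis of $W_n$. Let $\nu_n$ be the empirical law of the pairs $(y,y')$ of corresponding rows of $G_n$ and $G'_n$, written as column vectors.

Along a subsequence, $\nu_n$ converges weakly to a law $\nu$. Under $\nu$, the vector $y$ is standard Gaussian and $\mathbb E\,y'y'^*\preceq I$. Moreover,
$$2h^2(V_n,W_n)=\frac1{m!}\int\big(|\det(y_1,\dots,y_m)|-|\det(y'_1,\dots,y'_m)|\big)^2d\nu_n^{\otimes m}.$$
By Fatou's lemma and continuity,
$$|\det(y_1,\dots,y_m)|=|\det(y'_1,\dots,y'_m)|\quad\text{on }(\operatorname{supp}\nu)^m.\tag{5.9}$$
Integrating the square of (5.9) gives $\det\mathbb E\,y'y'^*=1$, hence $\mathbb E\,y'y'^*=I$. The second moments of $\nu_n$ therefore converge to those of $\nu$.

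Let $\mathcal S$ be the real linear span of the pairs $(yy^*,y'y'^*)$ with $(y,y')\in\operatorname{supp}\nu$. It contains $(I,I)$, and its first projection is the space of all Hermitian matrices. By (5.9) and the Cauchy–Binet formula, $\det X=\det X'$ for all $(X,X')\in\mathcal S$. Adding multiples of $(I,I)$ shows that $X$ and $X'$ have the same characteristic polynomial.

Thus $\mathcal S$ is the graph of a linear map that preserves spectra. This map sends rank-one projections to rank-one projections and preserves $\operatorname{Tr}(XY)$. Wigner's theorem states that a map of the rank-one projections of $\mathbb F^m$ which preserves $\operatorname{Tr}(XY)$ is induced by a linear or conjugate-linear isometry (see Gehér, 2014).

After conjugating the $W_n$ if necessary, we obtain a unitary $O$ such that $y'y'^*=(Oy)(Oy)^*$ on $\operatorname{supp}\nu$. Since the second moments converge,
$$\int\min_{|z|=1}\|y'-zOy\|^2\,d\nu_n\longrightarrow0 .$$
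The minimizing scalars form diagonal unitary matrices $D_n$ with $\|G_n'-D_nG_nO^{\mathsf T}\|^2/N_n\to0$. Hence $d(W_n,D_nV_n)\to0$. ∎

### 5.5. Proof of Theorem 1

Set $N_j=p-k+j$ and $\bar q_j=C_0(1/j+j/N_j+1/\sqrt{N_j})$. Choose a universal integer $m\ge\max(m_0,C_0,2)$, and then $C_*\ge m$, both so large that the following hold whenever $C_*\le k\le p/C_*$:
$$j\le N_j/C_0\ \text{ and }\ \bar q_j\le\eta\quad(m\le j\le k),\qquad8\sum_{j=m+1}^k\frac{\bar q_j}j\le\frac14,\qquad N_m\ge N_0 .$$
Here $N_0$ and $\gamma$ are given by Proposition 4 for this $m$.

*The random chain.* Draw $U$ uniformly. Then draw a configuration from $\Pi_U$ and put its points in a uniform random order. Let $T_j$ be the set of the first $k-j$ points. Given $U$ and $T_j$, the next point equals $a$ with probability $(K_{U_{T_j}})_{aa}/j$.

Given $U$, we have $T_j=T$ with probability $\|g_U^T\|^2/\binom kj$, and this weight is invariant in the sense of (I). Given $T_j$ alone, the space $U_{T_j}$ is therefore uniform in $\mathbb G_{N_j,j}$.

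Let $\Omega$ be the event that $U_{T_j}$ is regular for all $m\le j\le k$ and that $U_{T_m}$ satisfies the conclusion of Proposition 4. Then
$$\mathbb P(\Omega^c)\le ke^{-\sqrt{p/2}/C_0}+e^{-\gamma p/2}.$$
We have $p\ge C_*^2$. If $C_*$ is large enough, Markov's inequality shows that
$$\mathbb P(\Omega\mid U)\ge3/4\tag{5.10}$$
outside a set of subspaces $U$ of probability at most $e^{-\sqrt p/C_*}$.

From now on we fix $U$ satisfying (5.10). In particular, $U$ is regular. Let $W\in\mathbb G_{p,k}$. If $d_*(U,W)\le r_0$, then (3.1) follows from Proposition 2. Assume therefore that $d_*(U,W)>r_0$.

*A martingale.* Define
$$M_j=\big\||g_U^{T_j}|-|g_W^{T_j}|\big\|^2\Big/\|g_U^{T_j}\|^2 .$$
As $j$ decreases, $(M_j)$ is a martingale by (2.2), and it starts from $M_k=2h^2(U,W)$. If $g_W^{T_j}=0$, then $M_j=1$. Otherwise, let $\rho=1-h^2(U_{T_j},W_{T_j})$ be the cosine of the angle between $|g_U^{T_j}|$ and $|g_W^{T_j}|$. Then
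$$M_j\ge1-\rho^2\ge h^2(U_{T_j},W_{T_j}).$$

*Stopping.* Let $J$ be the largest $j\in\{m,\dots,k\}$ such that $g_W^{T_j}=0$, or $d_*(U_{T_j},W_{T_j})\le r_0$, or $j=m$. This is a stopping time.

Say that a *jump* occurs if $g_W^{T_J}\ne0$ and $d_*(U_{T_J},W_{T_J})\le\eta$. A jump requires $J<k$, and at rank $J+1$ the distance was larger than $r_0$. By Proposition 3 and (R3), the probability that $\Omega$ holds and a jump occurs is at most $8\sum_{j=m+1}^k\bar q_j/j\le1/4$.

With probability at least $1/2$, therefore, $\Omega$ holds and there is no jump. In that case, one of three things happens.

- $g_W^{T_J}=0$, and then $M_J=1$.
- $\eta<d_*(U_{T_J},W_{T_J})\le r_0$, and then $M_J\ge(\eta/C_1)^2$ by Proposition 2.
- $J=m$ and $d_*(U_{T_J},W_{T_J})>r_0$, and then $M_J\ge\gamma^2$ by Proposition 4.

Optional stopping gives
$$2h^2(U,W)=\mathbb E[M_J\mid U]\ge\tfrac12\min\{1,\eta/C_1,\gamma\}^2 .$$
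The right-hand side is a universal constant. Enlarging $C_*$ once more, we obtain (3.1). ∎

### 5.6. Proof of Theorem 2

Set $\ell=\beta k(p-k)$. We use the following result of Szarek (1982). For $k\le p/2$ and $0<s\le1$, the number of $d$-balls of radius $s$ needed to cover $\mathbb G_{p,k}$ lies between $(c\sqrt k/s)^\ell$ and $(C\sqrt k/s)^\ell$.

Together with $h\le d$, this gives the upper bound in (i) and, after passing to orthogonal complements if $k>p/2$, the upper bound in (ii). By homogeneity, it also shows that a $d$-ball of radius $s$ has probability at most $(Cs/\sqrt k)^\ell$.

For the lower bound in (i), cover $\mathcal D_{p,k}$ by $\mathcal N$ sets of Hellinger diameter at most $2\varepsilon$. Suppose that one of them contains $\Pi_U$ with $U\in\mathcal U_{p,k}$. Since $2C_*\varepsilon<1$, (3.1) shows that every $W$ whose density lies in that set satisfies $d_*(U,W)\le2C_*\varepsilon$.

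For diagonal unitary $D$ and $D'$ we have $d(DU,D'U)\le\sqrt k\max_x|D_{xx}-D'_{xx}|$. The orbit $\Gamma U$ is thus covered by at most $2(C\sqrt k/\varepsilon)^p$ balls of radius $\varepsilon$. Since $\mathcal U_{p,k}$ has probability at least $1/2$,
$$\tfrac12\le\mathcal N\cdot2\,(C\sqrt k/\varepsilon)^p\,(C\varepsilon/\sqrt k)^\ell .$$
This proves (i).

For (ii) we may assume that $k\le p/2$. Let $k'=\lfloor k/C_*\rfloor$ and $p'=p-k+k'$. For large $k$ we have $C_*\le k'\le p'/C_*$ and $p'\ge p/2$. Adding $k-k'$ sites that are always occupied embeds $\mathcal D_{p',k'}$ isometrically into $\mathcal D_{p,k}$. The lower bound above only uses the diameters of the covering sets, so it applies to this copy. For large $k$, it gives $\log\mathcal N(\varepsilon_1)\ge c\,kp\log k$.

Finally, suppose that the metric dimension is at most $\Delta$. Take $\varepsilon=\varepsilon_1$ and $x=2/\varepsilon_1$ in its definition. Since $h\le1$, a single ball of radius $x\varepsilon$ contains the whole net. Hence $\log\mathcal N(\varepsilon_1)\le4\Delta/\varepsilon_1^2$. ∎

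### 5.7. Proof of Corollary 1

We apply Corollary 1 of Baraud (2013, arXiv version) with the single space $\mathbb C^p$. It provides an estimator $\widehat\Pi$ such that, for all $\Pi$ and all $U\in\mathbb G_{p,k}$,
$$\mathbb E\big[h^2(\Pi,\widehat\Pi)\big]\le C\Big[h^2(\Pi,\Pi_U)+\frac{kp\log n}n\Big].$$
Let $\widehat U$ minimize $W\mapsto h(\widehat\Pi,\Pi_W)$ over the compact set $\mathbb G_{p,k}$. Then
$$h(\Pi_U,\Pi_{\widehat U})\le2h(\Pi_U,\widehat\Pi)\le2h(\Pi_U,\Pi)+2h(\Pi,\widehat\Pi),$$
and we conclude by (3.1). ∎
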